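# Three Features Suffice: Escaping the Impossibility of Group Fairness with Many Groups, General Costs and Non-Gaussian Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Somerstep, Ritov and Sun showed that a policymaker facing strategic agents can equalize base rates while satisfying demographic parity, separation and sufficiency. Their theorem concerns two spherical Gaussian groups with quadratic costs, which differ in their means or in their costs but not in both. With the same linear policies, we prove feasibility for any number $K$ of groups that differ simultaneously in their feature distributions, effort matrices and smooth convex costs. Normality is replaced by qualitative conditions on one or two nonmanipulable features. With $d$ features, the fair policies contain a manifold of dimension $Kd-3(K-1)$, which is optimal. In the original Gaussian model, we determine exactly how many features of each kind guarantee feasibility.

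## 1 Introduction

An imperfect classifier generally cannot satisfy separation and sufficiency when base rates differ between groups [2, 3]. This obstruction presumes a fixed population. In hiring and lending, people invest in the qualities that a policy rewards, so base rates themselves depend on the policy.

Somerstep, Ritov and Sun [1] asked whether one policy can equalize base rates (*equality of responses*) and satisfy demographic parity, separation and sufficiency on the population it creates (*equality of treatment*). Their main theorem [1, Theorem 3.7] answers positively for two Gaussian groups with identity covariance, quadratic costs, a diagonal 0–1 effort matrix and a single form of discrimination. They left open the cases of several simultaneous forms of discrimination and of continuous outcomes. They also expected feasibility to persist for more general costs, effort matrices and distributions. This paper addresses these questions.

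1. We prove feasibility for any number of groups, each with its own distribution, effort matrix and cost (Theorem 3.3). The fair policies predict better than chance, and we give an explicit range of attainable error rates.
2. We show that the result is sharp. In the model of [1], feasibility is guaranteed exactly when there are at least three features, including a manipulable and a nonmanipulable one. Our dimension bound is optimal, and our range of false positive rates is, up to its endpoints, the largest that is valid for all costs.
3. We show that two nonmanipulable features give feasibility for an open and dense set of distributions. With $2K$ such features, a group-blind policy that equalizes base rates can generically be made fair while remaining group-blind (Theorem 4.2).
4. For continuous Gaussian outcomes with two features of each kind, we give a necessary and sufficient condition for feasibility (Proposition 3.6).

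### 1.1 Related Work

The problem and the fairness definitions come from [1], which builds on performative prediction [4] and causal strategic regression [5]. We also take from [1] the idea that weights on nonmanipulable features change error rates without changing behavior. The proof in [1] matches the entire Gaussian law of the score and the outcome index across groups. That is impossible unless the groups' outcome indices are translates of one another in distribution. We match only the confusion matrices, by a topological argument.

The closest later work is by Penn and Patty [6], who obtain identical confusion matrices for two groups with different signal and cost distributions. Their agents choose a binary behavior. Their designer equalizes error rates by randomized post-processing, as in [7], and then sets group-specific rewards for acceptance. In our setting neither instrument is available: a single weight vector, with no intercept, determines both the incentives and the decisions. Jung et al. [8] study a related binary model in which minimizing crime leads to equal error rates.

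For static populations, Jo, Sohn and Lee [9] used the Borsuk–Ulam theorem to find linear classifiers satisfying demographic parity or equalized odds. Section 4 uses the same ham-sandwich idea. Here it must also accommodate equal base rates, finite logistic weights and better-than-chance prediction.

## 2 Group fairness with strategic agents

**Example 2.1 (causal strategic classification).** There are $K\ge2$ groups. An agent in group $G=g$ has features $X\in\mathbb R^d$ and an outcome index $V\in\mathbb R$, with joint law $P_g$. A policy is a tuple $\theta=(\theta_1,\dots,\theta_K)\in\mathbb R^{Kd}$. Given an effort matrix $M_g\in\mathbb R^{d\times k_g}$ and a cost $C_g$, the agent moves by
$$h_g(\theta_g)=M_g\operatorname*{arg\,max}_{a\in\mathbb R^{k_g}}\big\{\theta_g^T(X+M_ga)-C_g(a)\big\}.$$
The ex-post quantities are $X'=X+h_g(\theta_g)$ and $V'=V+\beta^Th_g(\theta_g)$, for a fixed $\beta\in\mathbb R^d$. Given these, the response and the decision are drawn independently:
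$$Y'\sim\mathrm{Ber}[\sigma(V')],\qquad \hat Y\sim\mathrm{Ber}[\sigma(\theta_g^TX')],\qquad \sigma(x)=\frac1{1+e^{-x}}.$$
We write $d_m=\min_g\operatorname{rank}M_g$.

**Example 2.2 (the models of [1]).** In the *standard model*, $X\sim\mathcal N(\mu_g,I)$, $V=\beta^TX$ and $C_g(a)=c_g\|a\|^2/2$ with $c_g>0$. The common effort matrix $M$ is diagonal, with $d_m$ ones and $d_u$ zeros. Subscripts $m$ and $u$ denote the corresponding blocks of a vector.

In the *labor market model*, these assumptions apply to latent skills $S$ with $V=\beta_0^TS$. The firm observes $X=\Lambda S+\epsilon$, where $\epsilon$ is independent standard Gaussian noise. We take $\Lambda$ to have full column rank. This is Example 2.1 with effort matrix $\Lambda M$ and any $\beta$ such that $\Lambda^T\beta=\beta_0$.

Our positive results use the following standing assumption.

**Assumption 2.3.** For every group $g$:

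1. $\mathbb E_g\|X\|<\infty$ and $M_g^T\beta\ne0$;
2. $C_g$ is $C^2$ with positive definite Hessian, and $C_g(a)/\|a\|\to\infty$ as $\|a\|\to\infty$.

The condition $M_g^T\beta\neq0$ says that some action affects the outcome.

### 2.1 Fair and informative policies

The *confusion vector* of group $g$ consists of its base rate, acceptance rate and false positive rate:
$$F_g(\theta_g)=(p,q,\alpha)=\big(\mathbb P_g(Y'=1),\ \mathbb P_g(\hat Y=1),\ \mathbb P_g(\hat Y=1\mid Y'=0)\big).$$
A policy is *fair* if $F_g(\theta_g)$ does not depend on $g$. This says that $(Y',\hat Y)$ is independent of $G$, which is equivalent to equality of treatment together with equality of responses [1, Proposition 2.6]. A fair policy is *informative* if $\alpha<q$, or equivalently if its true positive rate exceeds its false positive rate.

The map $t\mapsto\mathbb E_g\sigma(V+t)$ is a diffeomorphism from $\mathbb R$ onto $(0,1)$. Denote its inverse by $t_g$. Group $g$ has base rate $p$ exactly when $\beta^Th_g(\theta_g)=t_g(p)$. At this base rate, a rule that accepts with probability $\pi=\pi(X)$ has
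$$(q,\alpha)=T_{g,p}(\pi):=\big(\mathbb E_g\pi,\ \mathbb E_g[\omega_{g,p}\pi]\big),\qquad \omega_{g,p}:=\frac{\sigma(-V-t_g(p))}{1-p}.$$
The weight $\omega_{g,p}$ has mean one and is strictly decreasing in $V$.

If $\mathbb E_ge^{-V}<\infty$, we extend the notation to $p=1$ by setting $\omega_{g,1}=e^{-V}/\mathbb E_ge^{-V}$. Since $e^t\sigma(-V-t)\uparrow e^{-V}$ as $t\to\infty$,
$$\omega_{g,p}\to\omega_{g,1}\quad\text{in }L^1\text{ as }p\to1.\tag{2.1}$$

**Definition 2.4 (robust feasibility).** A target $y\in(0,1)^3$ is *robustly feasible* if both of the following hold.

1. Every target in some neighborhood of $y$ is the confusion vector of a fair policy.
2. For every neighborhood of $y$, the fair policies with confusion vector in that neighborhood contain a nonempty $C^1$ manifold of dimension $Kd-3(K-1)$.

## 3 Feasibility of equal treatment and equal responses

### 3.1 Impossibility with too few features

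We first identify the cases that a general theorem must exclude. All proofs are in the appendices.

**Theorem 3.1.** *In the standard model with $\beta\ne0$, no fair policy exists in any of the following situations.*

1. *$d_m=0$ and $\beta^T\mu_1\ne\beta^T\mu_2$.*
2. *$d_u=0$, $K=2$, $c_1=c_2=1/2$, and $\mu_1=-\mu_2$ is a positive multiple of $\beta$.*
3. *$d_m=d_u=1$, $K\ge4$, the costs are fixed arbitrarily, and $(\mu_1,\dots,\mu_K)$ lies outside a Lebesgue null set.*

Part 2 holds in every dimension, so adding manipulable features does not remove the need for a nonmanipulable one.

### 3.2 Feasibility under simultaneous forms of discrimination

**Definition 3.2.** A *nonmanipulable feature* of group $g$ is a variable $u^TX$ with $M_g^Tu=0$.

A vector $W\in\mathbb R^j$ of such features is *spread* if every affine hyperplane has probability zero and
$$\bar q_g:=\max_{\|n\|=1}\mathbb P_g(n^TW>0)<1.$$

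A feature $W_1$ is *predictive* if, whenever $0<\mathbb P_g(W_1>w)<1$, the law of $V$ given $W_1>w$ stochastically dominates, and differs from, its law given $W_1\le w$.

A vector with an everywhere positive density is spread. A feature is predictive if, for example, $V$ is a strictly increasing function of it plus independent noise. This includes any feature that is jointly Gaussian and positively correlated with $V$.

Let $\alpha_g^+(p,q)$ be the false positive rate, computed through $T_{g,p}$, of accepting the fraction $q$ of group $g$ with the largest $W_1$. Define $\alpha_g^-(p,q)$ in the same way using the smallest $W_1$. If $W_1$ is atomless and predictive, then $\alpha_g^+<q<\alpha_g^-$, because $\omega_{g,p}$ is strictly decreasing with mean one. Hence the open interval
$$I(p,q)=\Big(\max_g\alpha_g^+(p,q),\ \min_g\alpha_g^-(p,q)\Big)$$
contains $q$. Put $\bar q=\max_g\bar q_g$.

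**Theorem 3.3 (main theorem).** *Consider Example 2.1 under Assumption 2.3. Suppose that each group has a spread vector of $j$ nonmanipulable features whose first coordinate is predictive. Then $(p,q,\alpha)$ is robustly feasible in each of the following cases.*

1. *If $d_m\ge2$ and $j=2$: for all $p\in(0,1)$, $q\in(\bar q,1)$ and $\alpha\in I(p,q)$.*
2. *If $d_m\ge2$ and $j=1$: for all $p\in(0,1)$, $q\in(q_0(p),1)$ and $\alpha\in I(p,q)$, where $q_0(p)<1$ is given by (A.4).*
3. *If $d_m\ge1$, $j=2$ and $\mathbb E_ge^{-V}<\infty$ for every $g$: for all $q\in(\bar q,1)$ and $\alpha\in I(1,q)$, once $p<1$ is sufficiently close to $1$.*

*In each case the informative fair policies contain a manifold of dimension $Kd-3(K-1)$.*

No hypothesis relates one group to another, and the required number of features does not grow with $K$. The common base rate can always be chosen above every ex-ante base rate.

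The proof rests on the observation that effort supplies an intercept. An agent's response raises their score by $\theta_g^Th_g(\theta_g)$, which grows faster than the manipulable part of $\theta_g$. The policymaker can therefore fix the base rate and still approximate threshold rules on $W_1$, in both orientations. These rules surround the target $(q,\alpha)$, and a two-dimensional intermediate value theorem gives a policy that attains it exactly.

**Corollary 3.4.** *In the standard model, suppose $\beta_m\ne0$, $\beta_u\ne0$ and $d_m+d_u\ge3$. For all $K$, all means and all costs, the informative fair policies contain a manifold of dimension $Kd-3(K-1)$. The same holds in the labor market model, with $\beta_0$ in place of $\beta$.*

*If $\beta$ has no zero coordinate, the standard model has a fair policy for every $K$ and all means and costs if and only if*
$$d_m\ge1,\qquad d_u\ge1,\qquad d\ge3.$$

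For comparison, [1, Theorem 3.7] takes $K=2$ and assumes either $c_1=c_2=1$ or $\mu_1=\mu_2=0$. Its dimension formulas need $d_m,d_u\ge2$. Its non-collinearity conditions imply $\beta_m,\beta_u\ne0$, when the second is read with $\beta_u$ as in its proof. It is thus a special case of Corollary 3.4.

The dimensions stated in that theorem sum to $d-4$. The union of all the strata in its proof has $2d-6$ free parameters. We obtain dimension $2d-3$, and the next result shows that this cannot be improved.

**Proposition 3.5 (optimality).** *Consider the standard model with $\beta_m,\beta_u\ne0$ and $d\ge3$.*

1. *For any fixed costs and almost all means, the fair policies lie in a finite union of manifolds of dimension at most $Kd-3(K-1)$.*
2. *Take $W_1=\beta_u^TX_u$. Fix the means, $p,q\in(0,1)$, and $\alpha$ outside the closure of $I(p,q)$. If $c_g$ is sufficiently small, no policy gives group $g$ the confusion vector $(p,q,\alpha)$.*

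### 3.3 Continuous outcomes

When outcomes and predictions are continuous, the analogous requirement is that $(\theta_G^TX',V')$ be independent of $G$. Since $V'$ is a translate of $V$, the laws of $V$ must then agree up to translation. For Gaussian groups with two features of each kind, this is the only obstruction.

**Proposition 3.6.** *Let Assumption 2.3 hold. In each group, suppose that $(X,V)$ is Gaussian, $\operatorname{Cov}_g(X)$ is nonsingular and $2\le\operatorname{rank}M_g\le d-2$. Let $\rho_g$ be the largest correlation of $V$ with a nonmanipulable feature, and suppose $\rho_g>0$.*

*Then some policy makes $(\theta_G^TX',V')$ independent of $G$ if and only if $\operatorname{Var}_g(V)$ does not depend on $g$. In that case the correlation between score and outcome can be any $\rho\in[0,\min_g\rho_g)$.*

## 4 Generic populations and group-blind policies

The predictive hypothesis cannot simply be deleted. Take the standard costs and effort matrix, with $V=X_1$ manipulable. Let the other features be standard Gaussian and independent of $X_1$. Consider three groups with $X_1\sim\mathcal N(1,1)$, $X_1\sim\mathcal N(-1,1)$ and $X_1=0$. In the third group, $\operatorname{Cov}(Y',\hat Y)=0$. In the other two, this covariance has the sign of the weight on $X_1$. Fairness forces both weights to vanish, which leaves those two base rates unequal.

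With two nonmanipulable features, however, such examples are exceptional.

**Definition 4.1.** Let $J$ be a set of groups. Let $W=B^TX\in\mathbb R^{2|J|}$, where $M_g^TB=0$ and $W$ has a density in group $g$, for every $g\in J$. We say that $W$ is *unbisected on $J$ at $p$* if no unit vector $n$ satisfies
$$T_{g,p}(\mathbf 1\{n^TW>0\})=(\tfrac12,\tfrac12)\quad\text{for all }g\in J.$$
Equivalently, no hyperplane through the origin halves both outcome classes of every group in $J$.

**Theorem 4.2.** *Let Assumption 2.3 hold, and fix $p\in(0,1)$.*

1. *Suppose each group $g$ has two nonmanipulable features that are unbisected on $\{g\}$ at $p$. Then every target sufficiently close to $(p,\frac12,\frac12)$ is robustly feasible. In particular, there is an informative fair policy with base rate $p$.*
2. *Suppose one vector $\theta^0\in\mathbb R^d$ gives every group base rate $p$, and $B^TX\in\mathbb R^{2K}$ is unbisected on the set of all groups at $p$. Then some group-blind policy $\theta^0+B\nu$ is fair and informative. It induces the same actions as $\theta^0$.*
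3. *Fix a nondegenerate law of $V$ for each $g\in J$. Consider the tuples of joint laws of $(V,W)$ with these marginals in which $W\in\mathbb R^{2|J|}$ is integrable and has a conditional density given $V$. Those unbisected on $J$ at $p$ form an open and dense set in total variation.*

A vector $\theta^0$ that equalizes base rates is clearly necessary for group-blind fairness. One exists for any two groups with a common effort matrix $M$, costs $c_g\|a\|^2/2$ with $c_1\ne c_2$, and $\mathbb E_ge^{|V|}<\infty$. Indeed, $t_g(p)=\log\frac p{1-p}+O(1)$, so $c_1t_1(p)-c_2t_2(p)$ vanishes at some $p$. At that $p$, take $\theta^0=c_1t_1(p)\beta/\|M^T\beta\|^2$. This common base rate may lie below the ex-ante rates.

## 5 Summary and discussion

Equality of treatment and equality of responses remain compatible when there are many groups, several forms of discrimination and non-Gaussian populations. What the policymaker needs is a small number of features, some that agents can change and some that they cannot.

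These are existence results for a known population and response model. The weights they produce can be large, and we do not minimize the regularized risk of [1]. Theorem 3.3 concerns acceptance rates above one half, and the predictive advantage in Theorem 4.2 can be small. Some restriction on acceptance rates is inherent in policies without an intercept: in the standard model with zero means, every policy accepts at least half of each group. Determining the most accurate fair policy for given costs remains open.

## A Proofs of the feasibility results

We use three classical theorems.

- **Poincaré–Miranda [10].** A continuous $f:[-1,1]^2\to\mathbb R^2$ has a zero if, for $i=1,2$, the coordinate $f_i$ is positive on one of the sides $x_i=\pm1$ and negative on the other.
- **Borsuk–Ulam [11].** A continuous map from a closed ball centered at $0\in\mathbb R^k$ to $\mathbb R^k$ has a zero if it is odd on the boundary.
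- **Sard [12].** The critical values of a map from a $k$-manifold to $\mathbb R^l$ form a null set if the map is $C^\infty$, or if it is $C^1$ and $k\le l$.

When we treat one group at a time, we drop the index $g$.

### A.1 Preliminary lemmas

Let $\mathcal R=\operatorname{range}M$, so that $\mathcal R^\perp=\ker M^T$.

**Lemma A.1.** *The restriction of $h$ to $\mathcal R$ is a $C^1$ diffeomorphism of $\mathcal R$. Let $\vartheta$ be its inverse, and put $b(z)=\vartheta(z)^Tz$. For $z\in\mathcal R$ and $u\in\mathcal R^\perp$, the policy $\vartheta(z)+u$ produces the displacement $z$ and the ex-post score*
$$\vartheta(z)^TX+b(z)+u^TX.\tag{A.1}$$
*As $\|z\|\to\infty$, both $\|\vartheta(z)\|$ and $b(z)/\|\vartheta(z)\|$ tend to infinity. Moreover, $F$ is $C^1$.*

*Proof.* Call a function regular if it has the properties in Assumption 2.3(2). If $C$ is regular, then $y^Ta-C(a)$ has a unique maximizer for each $y$. So $\nabla C$ is a bijection, and it is a $C^1$ diffeomorphism by the inverse function theorem.

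The convex conjugate $C^*$ has gradient $(\nabla C)^{-1}$. It also satisfies $C^*(y)\ge R\|y\|-\max_{\|a\|\le R}C(a)$ for every $R$. Hence $C^*$ is regular. Since $M^T$ is injective on $\mathcal R$, the function $\Psi(\theta)=C^*(M^T\theta)$ is regular on $\mathcal R$. Its gradient is $M\nabla C^*(M^T\theta)=h(\theta)$, which proves the first claim.

Formula (A.1) follows from $h(\theta+u)=h(\theta)$ and $u^Tz=0$. As $h$ is bounded on bounded sets, $\|z\|\to\infty$ implies $\|\vartheta(z)\|\to\infty$. Convexity gives $b(z)\ge\Psi(\vartheta(z))-\Psi(0)$, and $\Psi$ is superlinear on $\mathcal R$. Finally, $F$ is $C^1$ by dominated convergence, since $\sigma'$ is bounded and $\mathbb E\|X\|<\infty$. ∎

Because $M^T\beta\neq0$, we can fix $e\in\mathcal R$ with $\beta^Te=1$. If $\operatorname{rank}M\ge2$, we also fix a nonzero $w\in\mathcal R$ with $\beta^Tw=0$; otherwise we set $w=0$. The displacement
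$$z(p,\ell)=t(p)e+\ell w$$
gives base rate $p$ for every $\ell$.

**Lemma A.2.** *Suppose that $W\in\mathbb R^j$ gives probability zero to every affine hyperplane. Write $\tilde W=(1,W)$. Then*
$$\kappa(\varepsilon):=\sup_{\|v\|\ge1}\mathbb P(|v^T\tilde W|\le\varepsilon)\to0\quad\text{as }\varepsilon\to0.$$
*If $b\to\infty$ and $Z_b/b\to0$ in probability, then for each fixed $p$,*
$$\sup_{\|v\|\ge1}\big\|T_p\big(\sigma(Z_b+b\,v^T\tilde W)\big)-T_p\big(\mathbf 1\{v^T\tilde W>0\}\big)\big\|\to0.$$
*This includes $p=1$ when $\mathbb Ee^{-V}<\infty$.*

*Proof.* In the definition of $\kappa$ it suffices to take unit vectors. If unit vectors $v_i$ converge to $v$ and $\varepsilon_i\to0$, then $\mathbf 1\{|v_i^T\tilde W|\le\varepsilon_i\}\to0$ almost surely, because $v^T\tilde W\ne0$ almost surely. Bounded convergence and compactness of the sphere give the first claim.

The $L^1$ distance between the two acceptance probabilities is at most
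$$\kappa(\varepsilon)+\mathbb P(|Z_b|>b\varepsilon/2)+\sigma(-b\varepsilon/2).$$
It therefore tends to zero uniformly in $v$. Their difference is bounded by one and $\omega_p$ is integrable, so the $\omega_p$-weighted distance also tends to zero uniformly. ∎

Say that a group *covers* $y$ if there is a $C^1$ map $\iota:(0,1)\times\mathbb R^2\to\mathbb R^d$ such that the image of $F\circ\iota$ contains a neighborhood of $y$.

**Lemma A.3.** *If every group covers $y$, then $y$ and all sufficiently close targets are robustly feasible.*

*Proof.* Covering is an open condition on $y$, so it suffices to treat $y$. There are finitely many groups, so all of them attain every target near $y$. This is the first requirement of Definition 2.4.

By Sard's theorem, any neighborhood of $y$ contains a target that is attained by, and is a regular value of, every $F_g\circ\iota_g$. At a corresponding fair policy, each $DF_g$ has rank three. Hence $\theta\mapsto(F_g(\theta_g)-F_1(\theta_1))_{g\ge2}$ has rank $3(K-1)$ there. By the implicit function theorem, its zero set is locally a $C^1$ manifold of dimension $Kd-3(K-1)$. By continuity, a small piece of this manifold has its confusion vectors in the given neighborhood. ∎

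**Lemma A.4.** *Let $\iota:(0,1)\times\mathbb R^2\to\mathbb R^d$ be $C^1$, and suppose $\iota(p',\cdot)$ has base rate $p'$ for every $p'$. Write $F(\iota(p,\cdot))=(p,Q,A)$. Suppose the boundary of a rectangle or half-disc $D\subset\mathbb R^2$ is divided into four consecutive closed arcs on which, respectively,*
$$Q>q,\qquad A<\alpha,\qquad Q<q,\qquad A>\alpha.\tag{A.2}$$
*Then the group covers $(p,q,\alpha)$.*

*Proof.* By compactness, (A.2) persists when $(p,q,\alpha)$ is replaced by a nearby $(p',q',\alpha')$. Map $D$ homeomorphically onto a square, sending the arcs to its sides. Then apply the Poincaré–Miranda theorem to $(Q-q',A-\alpha')$, computed at base rate $p'$. ∎

### A.2 Proof of Theorem 3.3

By Lemma A.3, it suffices to show that each group covers the target. Write $W=B^TX$ with $M^TB=0$. Set $p_*=p$ in cases 1 and 2, and $p_*=1$ in case 3. In every case $q>\bar q$, since (A.4) below gives $q_0(p)\ge\bar q$.

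**Threshold rules.** For $x\in\mathbb R$, let $H_x=\{1+xW_1>0\}$, and write $(Q_0(x),A_0(x))=T_{p_*}(\mathbf 1_{H_x})$. The function $Q_0$ is continuous, equals $1$ at zero, and is nonincreasing in $|x|$ on each half-line. Its limits at $\pm\infty$ are at most $\bar q$.

The event $H_x$ is an upper tail of $W_1$ when $x>0$ and a lower tail when $x<0$. Therefore
$$A_0(x)=\alpha^{\pm}(p_*,Q_0(x))\quad\text{when }\pm x>0.$$
The functions $\alpha^\pm(p_*,\cdot)$ are continuous, because $\omega_{p_*}$ is integrable. Choose $\delta>0$ such that $[q-\delta,q+\delta]\subset(\bar q,1)$ and $\alpha^+(p_*,\cdot)<\alpha<\alpha^-(p_*,\cdot)$ on this interval.

Choose $x_{-2}<x_{-1}<0<x_1<x_2$ with $Q_0(x_{\pm1})=q+\delta$ and $Q_0(x_{\pm2})=q-\delta$. The following then hold with a uniform positive margin:
$$\begin{aligned}Q_0&>q\ \text{ on }[x_{-1},x_1], & A_0&<\alpha\ \text{ on }[x_1,x_2],\\ Q_0&<q\ \text{ outside }(x_{-2},x_2), & A_0&>\alpha\ \text{ on }[x_{-2},x_{-1}].\end{aligned}\tag{A.3}$$

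**Cases 1 and 3.** Choose $R>\max(x_2,-x_{-2})$ with $\bar q+\kappa(1/R)<q-\delta$. Let $D=\{\nu\in\mathbb R^2:\|\nu\|\le R,\ \nu_2\ge0\}$. On the circular part of its boundary,
$$\mathbb P(1+\nu^TW>0)\le\bar q+\kappa(1/R)<q-\delta.$$
On the diameter, (A.3) applies. Take the segments $[x_{-1},x_1]$, $[x_1,x_2]$ and $[x_{-2},x_{-1}]$ of the diameter as the first, second and fourth arcs. Take the rest of the boundary as the third. Then $\nu\mapsto T_{p_*}(\mathbf 1\{1+\nu^TW>0\})$ satisfies (A.2) with a uniform margin.

Consider the policies
$$\iota(p',\nu)=\vartheta(z)+b(z)B\nu,\qquad z=z(p',L).$$
By (A.1), their score is $\vartheta(z)^TX+b(z)(1+\nu^TW)$.

In case 1, keep $p$ fixed and let $L\to\infty$. In case 3, take $L=0$ and let $p\to1$. In both cases $\|z(p,L)\|\to\infty$, so $b(z)\to\infty$ and $\vartheta(z)^TX/b(z)\to0$ by Lemma A.1. Apply Lemma A.2 with $v=(1,\nu)$, together with (2.1) in case 3. It shows that the last two coordinates of $F(\iota(p,\nu))$ converge to $T_{p_*}(\mathbf 1\{1+\nu^TW>0\})$, uniformly in $\nu$.

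Thus (A.2) holds for all large $L$ in case 1, and for all $p$ close to $1$ in case 3. Lemma A.4 applies.

**Case 2.** Here $B$ is a single vector. Consider
$$\iota(p',(\lambda,\ell))=\vartheta(z(p',\ell))+\lambda B.$$
At $p'=p$ the score is $Z_\ell+\lambda W_1$, where $Z_\ell=\vartheta(z(p,\ell))^TX+b(z(p,\ell))$. Define
$$q_0(p)=\max_g\ \sup_{\lambda\in\mathbb R}\ \mathbb E_g\,\sigma(Z_0+\lambda W_1).\tag{A.4}$$
Each expectation is continuous in $\lambda$ and less than one. It tends to $\mathbb P_g(\pm W_1>0)<1$ as $\lambda\to\pm\infty$. Hence $\bar q\le q_0(p)<1$.

We use a rectangle $D=[-R,R]\times[0,L]$. On the bottom side, $Q\le q_0(p)<q$.

By Lemmas A.1 and A.2, we can fix $L$ so large that $b_L=b(z(p,L))$ is positive and the policies $\iota(p,(b_Lx,L))$, $x\in\mathbb R$, satisfy all four inequalities in (A.3).

For $\ell\in[0,L]$, we have $|Z_\ell|\le c(1+\|X\|)$ for some constant $c$. On the vertical sides, therefore,
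$$Q\le\mathbb E\sigma\big(c(1+\|X\|)\pm RW_1\big)\longrightarrow\mathbb P(\pm W_1>0)<q\quad\text{as }R\to\infty.$$
Choose $R>b_L\max(x_2,-x_{-2})$ so that $Q<q$ on both vertical sides. The three segments of the top side given by (A.3), together with the rest of the boundary, satisfy (A.2). Lemma A.4 applies.

Finally, in each case the open interval of allowed $\alpha$ contains $q$. Choosing $\alpha<q$ in it gives a manifold of informative fair policies. ∎

### A.3 Proof of Corollary 3.4

In the standard model, $W_1=\beta_u^TX_u$ is nonmanipulable and has covariance $\|\beta_u\|^2>0$ with $V$. It is therefore predictive.

In the labor market model, choose $u$ with $\Lambda^Tu=(0,\beta_{0,u})$. Then $(\Lambda M)^Tu=0$, and $W_1=u^TX$ has covariance $\|\beta_{0,u}\|^2>0$ with $V$.

In both models $X$ is a nondegenerate Gaussian vector, so linearly independent features form a spread vector. If $d_m\ge2$, use case 2 of Theorem 3.3. If $d_m=1$, there is a second linearly independent nonmanipulable feature and $\mathbb Ee^{-V}<\infty$, so case 3 applies. The necessity of the dimension conditions is Theorem 3.1. ∎

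### A.4 Proof of Proposition 3.6

Policies only translate $V$, so equal variances are necessary. Suppose the variances all equal $v^2$.

Fix a group, and let $\Sigma=\operatorname{Cov}(X)$, $\gamma=\operatorname{Cov}(X,V)$ and $\|u\|_\Sigma^2=u^T\Sigma u$. Let $u_1$ maximize $\gamma^Tu$ over $u\in\mathcal R^\perp$ with $\|u\|_\Sigma=1$, so that $\gamma^Tu_1=\rho_gv$. Choose $u_2\in\mathcal R^\perp$ with $\|u_2\|_\Sigma=1$ and $u_1^T\Sigma u_2=0$. The first-order condition for $u_1$ gives $\gamma^Tu_2=0$.

The displacements $z_\ell=-(\mathbb EV)e+\ell w$ give $V'\sim\mathcal N(0,v^2)$. Let $\zeta_\ell$ be the unique vector in $\vartheta(z_\ell)+\operatorname{span}(u_1,u_2)$ with $\gamma^T\zeta_\ell=u_2^T\Sigma\zeta_\ell=0$. It is a linear function of $\vartheta(z_\ell)$, and for some constant $c$,
$$\|\vartheta(z_\ell)\|\le\|\zeta_\ell\|\le c\|\vartheta(z_\ell)\|.$$

Let $s$ be a large number common to all groups, and put $\eta_\ell=\zeta_\ell+(\rho/\rho_g)su_1$. Then $\|\eta_0\|_\Sigma<s$, while $\|\eta_\ell\|_\Sigma\to\infty$ as $\ell\to\infty$. Let $L$ be the first $\ell>0$ with $\|\eta_\ell\|_\Sigma=s$. For $\ell\in[0,L]$, define
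$$\theta(\ell)=\eta_\ell+\sqrt{s^2-\|\eta_\ell\|_\Sigma^2}\;u_2.$$
The score of $\theta(\ell)$ has variance $s^2$ and covariance $\rho sv$ with $V'$. Its mean is continuous in $\ell$ and differs from $b(z_\ell)$ by at most $c's$, where $c'=\max_g\|\Sigma_g^{-1/2}\mathbb E_gX\|$.

As $s\to\infty$, we have $b(z_0)/s\to0$. Also $\|\zeta_L\|_\Sigma\ge(1-\rho/\rho_g)s$, so $\|z_L\|\to\infty$ and Lemma A.1 gives $b(z_L)/s\to\infty$. For large $s$, the intermediate value theorem therefore gives, in every group, an $\ell$ at which the mean score is $(c'+1)s$. The Gaussian laws of the score and $V'$ then coincide across groups. ∎

### A.5 Proof of Theorem 4.2

Let $k=2|J|$. For unit $n\in\mathbb R^k$, define $\Phi(n)=(\Phi_g(n))_{g\in J}\in\mathbb R^k$ by
$$\Phi_g(n)=T_{g,p}(\mathbf 1\{n^TW>0\})-(\tfrac12,\tfrac12).$$
Since $W$ has a density, $\Phi$ is continuous and odd. The vector $W$ is unbisected exactly when $\delta:=\min_n\|\Phi(n)\|>0$.

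**Parts 1 and 2.** Start from a policy with base rate $p$ in each group of $J$, and let $Z_g$ be its ex-post score. Adding $B\nu$ changes no action. Set
$$f(\nu)=\Big(T_{g,p}\big(\sigma(Z_g+\nu^TW)\big)-(\tfrac12,\tfrac12)\Big)_{g\in J}.$$
By Lemma A.2 with $v=(0,n)$, there is an $R$ such that
$$\|f(Rn)-\Phi(n)\|<\delta/2\quad\text{for all unit }n.\tag{A.5}$$

Let $\|y\|<\delta/2$. Extend $f-y$ from the ball of radius $R$ to the ball of radius $R+1$ by interpolating linearly, along each ray, from $f(Rn)-y$ to $\Phi(n)$. On the added shell, the extension is at distance less than $\delta$ from $\Phi(n)$, so it has no zero there. It is odd on the outer sphere. By the Borsuk–Ulam theorem, $f(\nu)=y$ for some $\nu$.

For part 2, start from $\theta^0$ and let every block of $y$ equal $(0,-\varepsilon)$, with $\varepsilon>0$ small. Every group then has confusion vector $(p,\frac12,\frac12-\varepsilon)$.

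For part 1, take $J=\{g\}$ and $\iota(p',\nu)=\vartheta(t(p')e)+B\nu$. By compactness, (A.5) remains true, with the same $\Phi$ and $R$, when $f$ is computed at any $p'$ near $p$. So each group covers $(p,\frac12,\frac12)$, and Lemma A.3 applies.

**Part 3.** Once the law of $V$ is fixed, $\omega_{g,p}$ is a fixed bounded function of $V$. Thus $\Phi_g$ is linear in the law of $(V,W)$, and it is continuous from total variation to the supremum norm. This proves openness.

For density, first add independent $\mathcal N(0,\tau^2I)$ noise to $W$. Because $W$ has a conditional density, the change in total variation tends to zero with $\tau$. Call the smoothed law $\tilde P_g$. With $\mathsf N$ the standard normal distribution function, its map is
$$\tilde\Phi_g(n)=\mathbb E_g\big[(\mathsf N(n^TW/\tau)-\tfrac12)\,(1,\omega_{g,p})\big].$$
This map is $C^1$ because $W$ is integrable.

Choose $v_g$ so that $E_g^+=\{V>v_g\}$ and $E_g^-=\{V\le v_g\}$ both have positive probability. The two vectors $T_{g,p}(\mathbf 1_{E_g^\pm})$ are linearly independent, since $\omega_{g,p}$ is strictly decreasing.

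Let $e_1,\dots,e_k$ be the standard basis. Let $P_{g,i,\pm}$ be the law with the prescribed marginal of $V$ and with $W\mid V\sim\mathcal N(\mathbf 1_{E_g^\pm}e_i,I)$. For positive weights $\varepsilon=(\varepsilon_{g,i,\pm})$, normalize the measures $\tilde P_g+\sum_{i,\pm}\varepsilon_{g,i,\pm}P_{g,i,\pm}$. The resulting tuple belongs to the class under consideration. It fails to be unbisected exactly when some unit $n$ solves
$$\tilde\Phi_g(n)+\sum_{i,\pm}\varepsilon_{g,i,\pm}\big(\mathsf N(n_i)-\tfrac12\big)\,T_{g,p}(\mathbf 1_{E_g^\pm})=0\qquad(g\in J).$$

Some $n_i$ is nonzero, so these $k$ equations have rank $k$ in $\varepsilon$. The sphere has dimension $k-1$. Hence the solutions $(n,\varepsilon)$ form a $C^1$ manifold whose dimension is one less than the number of weights. By Sard's theorem, its projection onto the weights is null. Arbitrarily small weights therefore give an unbisected tuple. ∎

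## B Proofs of the impossibility and optimality results

In this appendix we work in the standard model. Put $r=\mathbb P(Y'=\hat Y=1)=q-(1-p)\alpha$. A policy is fair exactly when $(p,q,r)$ is common to all groups. Since $V'$ is Gaussian with variance $\|\beta\|^2$, equal base rates force $V'$ to have the same law in every group.

### B.1 The dimension of the fair set

**Lemma B.1.** *Let $d\ge2$ and $\beta\ne0$, and fix the costs. For a set $J$ of groups, let $\mathcal F_J$ consist of the fair policies such that $\theta_g\notin\mathbb R\beta$ exactly when $g\in J$. For almost all means:*

1. *if $|J|=K$, then $\mathcal F_J$ lies in a manifold of dimension $3+K(d-3)$;*
2. *if $|J|<K$, then $\mathcal F_J$ lies in a manifold of dimension $1+|J|(d-3)$;*
3. *if $|J|\le K-3$, then $\mathcal F_J$ is empty.*

*A manifold of negative dimension is understood to be empty.*

*Proof.* We first show that the smooth map $(\theta,\mu)\mapsto(p,q,r)$ of one group is a submersion when $\theta\notin\mathbb R\beta$. Let $U=\theta^TX'$, and change variables from $\mu$ to $\mu'=\mu+h(\theta)$. The law of $(V',U)$ is determined by
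$$\big(\mathbb EV',\ \mathbb EU,\ \operatorname{Cov}(U,V'),\ \operatorname{Var}U\big)=\big(\beta^T\mu',\ \theta^T\mu',\ \theta^T\beta,\ \|\theta\|^2\big).$$
This map has rank four, since $\theta$ and $\beta$ are linearly independent. The Jacobian of $(p,q,r)$ in the first three of these parameters is triangular, with positive diagonal entries
$$\mathbb E\sigma'(V'),\qquad\mathbb E\sigma'(U),\qquad\mathbb E[\sigma'(U)\sigma'(V')].$$
For the last entry, note that the derivative of a bivariate Gaussian density in its covariance equals its mixed second derivative, and integrate by parts.

Next, suppose a fair policy has $\theta_g=s\beta$ and $\theta_{g'}=s'\beta$. Let $\Delta=\sigma(sV')-\sigma(s'V')$. Equality of $q$ and $r$ gives $\mathbb E[\Delta\,(\sigma(V')-\frac12)]=0$. The integrand has the sign of $s-s'$ almost surely, so $s=s'$. Thus all groups outside $J$ use one vector $s\beta$.

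If three groups lie outside $J$, then $\beta^T\mu_g+s\|\beta_m\|^2/c_g$ is the same for all three. The vector of their three values $\beta^T\mu_g$ then lies in the span of $(1,1,1)$ and $(1/c_g)_g$. This confines the means to a null set and proves part 3.

In part 1, fairness consists of $3(K-1)$ equations in $Kd$ policy variables. In part 2, fix $g_0\notin J$. Fairness implies the $3|J|$ equations $F_g(\theta_g)=F_{g_0}(s\beta)$, $g\in J$, in the $1+|J|d$ variables $(s,(\theta_g)_{g\in J})$.

By the first paragraph, both systems have full rank jointly in the policy variables and the means. So their joint solution sets are smooth manifolds. Apply Sard's theorem to the projections of these manifolds onto the means. For almost all means, the fibers are empty or are manifolds of the stated dimensions. ∎

### B.2 Proof of Theorem 3.1

Part 1 holds because no policy changes the unequal base rates. Part 3 follows from Lemma B.1: when $d=2$ and $K\ge4$, the dimensions are negative for $|J|\ge2$, and $\mathcal F_J$ is empty for $|J|\le1$.

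For part 2, rotate coordinates so that $\beta=\|\beta\|e_1$ and $\mu_1=-\mu_2=\mu e_1$ with $\mu>0$. Here $h(\theta)=2\theta$. Suppose that $\theta$ is fair. Let $a_g$ be the first coordinate of $\theta_g$, and let $\tau_g$ be the squared norm of its other coordinates.

The first ex-post feature has a common law $\xi\sim\mathcal N(m,1)$. Hence
$$a_1=\frac{m-\mu}2<a_2=\frac{m+\mu}2.$$
Given $\xi=x$, a policy with parameters $(a,\tau)$ accepts with probability
$$\pi(x;a,\tau)=\mathbb E\,\sigma(ax+2\tau+\sqrt\tau Z),\qquad Z\sim\mathcal N(0,1).$$
Thus $\operatorname{Cov}(Y',\hat Y)$ has the sign of $a$. If $|m|\le\mu$, then $a_1\le0\le a_2$ and they are not both zero, which contradicts fairness.

The case $m<-\mu$ reduces to $m>\mu$ by replacing $(\xi,a_g,Y')$ with $(-\xi,-a_g,1-Y')$ and exchanging the groups. We may therefore assume $0<a_1<a_2<m$.

Let $\phi_\tau(s)=\mathbb E\sigma'(s+\sqrt\tau Z)$. Since $|\sigma''|\le\sigma'$, we have $|\phi_\tau'|\le\phi_\tau$. Also $\phi_\tau$ is log-concave, because a convolution of log-concave densities is log-concave [13]. Evaluate $\phi_\tau$ and $\phi'_\tau$ at $ax+2\tau$. Differentiation, with the heat equation for $\tau>0$, gives
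$$\partial_a\pi=x\phi_\tau,\qquad\partial_\tau\pi=k(x)\phi_\tau,\qquad k(x)=2+\frac{\phi_\tau'}{2\phi_\tau}\ge\frac32.$$
For $a>0$, the function $k$ is nonincreasing in $x$.

Let $q(a,\tau)=\mathbb E\pi(\xi;a,\tau)$. It is strictly increasing in $\tau$. For $0<a<m$, Gaussian integration by parts gives
$$\partial_aq=m\,\mathbb E\phi_\tau+a\,\mathbb E\phi_\tau'\ge(m-a)\,\mathbb E\phi_\tau>0.$$
Since $q(a_1,\tau_1)=q(a_2,\tau_2)$, it follows that $\tau_1>\tau_2$. For each $a\in[a_1,a_2]$, there is a unique $\tau(a)\in[\tau_2,\tau_1]$ giving this same acceptance rate. The function $\tau(a)$ is continuous. On $(a_1,a_2)$ it is positive and $C^1$, with $\tau'(a)<0$.

Along this curve,
$$\frac{d\pi}{da}=\big(x+\tau'(a)k(x)\big)\phi_\tau.$$
The first factor is strictly increasing in $x$, and $\mathbb E[d\pi/da]=0$. So $d\pi/da$ changes sign exactly once, from negative to positive, at some $x_0$. Consequently
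$$\frac{dr}{da}=\mathbb E\Big[\frac{d\pi}{da}(\xi)\,\big(\sigma(\|\beta\|\xi)-\sigma(\|\beta\|x_0)\big)\Big]>0.$$
The two groups therefore have different values of $r$, which contradicts fairness. ∎

### B.3 Proof of Proposition 3.5

Part 1 follows from Lemma B.1. For $d\ge3$, every dimension listed there is at most $3+K(d-3)=Kd-3(K-1)$.

For part 2, the centered law of $(W_1,V)$ is the same in all groups. Hence $\alpha_g^\pm=\alpha^\pm$ depends on neither the group nor the cost. Suppose, for a contradiction, that one group attains $(p,q,\alpha)$ with policies $\theta$ along a sequence of costs $c\to0$.

Let $\eta$ be an independent standard logistic variable. The score is $U=\theta^TX+\|\theta_m\|^2/c$, and $q=\mathbb P(U+\eta>0)$. The variables $(\theta^TX+\eta)/(1+\|\theta\|)$ are bounded in $L^1$. Since $q<1$, the ratio $\|\theta_m\|^2/[c(1+\|\theta\|)]$ must stay bounded. Thus $\|\theta_m\|/(1+\|\theta\|)\to0$, and so $\|\theta_m\|/(1+\|\theta_u\|)\to0$.

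Put $U_0=U-\theta_m^T(X_m-\mu_m)$, which is a function of $X_u$. The variable $U_0+\eta$ is independent of $X_m$, and its density is at most $\min(1,\|\theta_u\|^{-1})$. Therefore
$$\mathbb E|\sigma(U)-\sigma(U_0)|=\mathbb P\big(U+\eta\text{ and }U_0+\eta\text{ have different signs}\big)\le\|\theta_m\|\min(1,\|\theta_u\|^{-1})\to0.$$
Since $\omega_p$ is bounded and does not depend on $c$, it follows that $T_p(\sigma(U_0))\to(q,\alpha)$.

Finally, $\mathbb E[\omega_p\mid X_u]$ is a decreasing function of $W_1$. By the Neyman–Pearson lemma, every rule based on $X_u$ with acceptance rate $q'$ has false positive rate in $[\alpha^+(p,q'),\alpha^-(p,q')]$. Apply this to $\sigma(U_0)$ and pass to the limit. Then $\alpha$ lies in the closure of $I(p,q)$, a contradiction. ∎
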